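\documentclass[a4paper,final,3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The sharp prior strength for frequentist validity of the\\ imprecise Dirichlet process rank-sum test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The imprecise Dirichlet process (IDP) gives a Bayesian nonparametric test on $P(X\leq Y)$ with one free parameter, the prior strength $s$. The test is known to be asymptotically calibrated for fixed populations, whatever the value of $s$. We determine how large $s$ must be for the type I error to be at most the nominal level for all pairs of populations at once. For sample sizes $m$ and $n$ the threshold is $\max(m,n)/(m+n)$. If $s$ exceeds it by a fixed margin, the level is respected, with no remainder term, as soon as $m+n$ exceeds a number that does not depend on the populations. The threshold cannot be lowered. In particular, every $s>1$ gives a valid test for all but finitely many pairs $(m,n)$, while with the recommended value $s=\sqrt2-1$ a $5\%$ test can have error above $18\%$ with both samples arbitrarily large. The proof rests on a second-order expansion that needs no non-lattice condition, and on a sharp inequality for its coefficient.
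\end{abstract}
\end{frontmatter}

\section{Introduction}
The probability $P(X\leq Y)$ was among the first quantities estimated with the Dirichlet process (DP) of \citet{Ferguson}. \citet{BMRZ} turned this estimate into a test. They fix the prior strength $s$, let the two normalized base measures range over all distributions, and declare $P(X\leq Y)>1/2$ when every resulting posterior gives this statement probability above $1-\gamma$. Their Theorem~4 states that, for fixed populations and equal sample sizes, the lower posterior has the same normal limit as the Mann--Whitney statistic. They deduce that the rejection probability tends to $\gamma$ when $P(X\leq Y)=1/2$, even if the populations differ.

This leaves open whether the error is above or below $\gamma$, and whether the convergence is uniform over the null hypothesis. It also gives no guidance on $s$: the limit is the same for every $s$, including the Bayesian bootstrap $s=0$ of \citet{Rubin}. How much prior strength is needed for the test to respect its level?

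For one sample and a linear functional the answer is known. With binary data, $s=1$ reproduces the Clopper--Pearson limits. For the mean of a nonnegative variable, $s=1$ gives the statistic of \citet{Gaffke}, whose validity at every sample size was recently proved by \citet{VT}; \citet{Ming} study its efficiency. These results do not cover $P(X\leq Y)$, which is bilinear in two unknown distributions. For this functional, the studentized tests of \citet{BM} and \citet{CR} control the error over the whole null hypothesis only in the limit. The procedures of \citet{BMc} and \citet{Schlag} control it at every sample size, but rely on worst-case bounds in place of the estimated variance. Second-order theory exists for the Bayesian bootstrap of a mean \citep{Weng} and for $U$-statistics \citep{BGZ,Helmers}. It assumes non-lattice or stronger smoothness conditions, and we will see that these exclude the populations that determine the answer.

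In this paper we show that, for sample sizes $m$ and $n$, the critical strength is
\begin{equation}\label{eq:sstar}
s^*=\frac{\max(m,n)}{m+n}.
\end{equation}
Our main result (Theorem~\ref{th:main}) says that if $s\geq s^*+\eps$ and $m+n$ is large enough, the type I error is at most $\gamma$ for every pair of populations, continuous or not. The ratio of the sample sizes is unrestricted, and one of them may stay bounded. Thus any $s>1/2$ is enough for large equal samples, $s=1$ is enough for large samples of comparable size, and any $s>1$ is enough for all but finitely many $(m,n)$. Theorem~\ref{th:sharp} shows that $s^*$ cannot be lowered. Theorem~\ref{th:iff} shows that the test is asymptotically valid, uniformly over populations and sample sizes, if and only if $s\geq1$.

The expansion behind these results also gives the probability of an indeterminate decision. On the boundary of the null hypothesis, it proves an observation that \citet{BMRZ} made by simulation: when the IDP test is indeterminate, the Bayesian bootstrap test behaves like a fair coin.

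We do not compute the sample size from which Theorem~\ref{th:main} applies, and we do not prove that $s=1$ is valid at every sample size.

\section{The IDP rank-sum test}\label{sec:test}
Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent real observations. Put
\[
h(x,y)=I(x<y)+\tau I(x=y),\qquad \theta=E[h(X,Y)],\qquad \tau\in\{0,\tfrac12,1\}.
\]
The value $\tau=1$ gives $\theta=P(X\leq Y)$, and $\tau=1/2$ is the usual correction for ties. We test $\theta\leq c$ against $\theta>c$, where $0<c<1$. By \citet[Th.~3 and Sec.~4.3]{BMRZ}, the lower posterior probability of $\theta>c$ is $1-p_s$, where
\begin{equation}\label{eq:p}
p_s=P^*\Big[\sum_{i=1}^m\sum_{j=1}^n w_{1i}w_{2j}h(X_i,Y_j)\leq c\Big].
\end{equation}
Here $(w_{10},\dots,w_{1m})$ and $(w_{20},\dots,w_{2n})$ are independent $Dir(s,1,\dots,1)$ vectors, and $P^*,E^*$ are conditional on the data. The test rejects when $p_s<\gamma$. Its \emph{size} is
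\[
\alpha_s(m,n)=\sup\{P(p_s<\gamma):\ F,G\text{ such that }\theta\leq c\}.
\]
We will use four facts.
\begin{description}
\item[(a)] The map $(X,Y)\mapsto(-Y,-X)$ exchanges the samples and preserves $\theta$ and $p_s$. From now on we assume $m\leq n$ and write $r=m/n$, so that $s^*=1/(1+r)$.
\item[(b)] Let $V_0,W_0\sim Gamma(s)$ and $V_i,W_j\sim Gamma(1)$, $i,j\geq1$, be independent. Normalizing them gives the weights in (\ref{eq:p}). Hence $p_s=P^*(S\leq0)$, where
\begin{equation}\label{eq:S}
S=\frac1n\sum_{i=0}^m\sum_{j=0}^nV_iW_jA_{ij},\qquad
A_{ij}=\begin{cases}h(X_i,Y_j)-c&\text{if }i,j\geq1,\\ -c&\text{if }ij=0.\end{cases}
\end{equation}
The upper posterior probability of $\theta>c$ is $1-p_s'$, where $p_s'$ is defined in the same way with $A_{ij}=1-c$ for $ij=0$. We have $p_s'\leq p_0\leq p_s$, and the decision is \emph{indeterminate} when $p_s'<\gamma\leq p_s$.
\item[(c)] By (\ref{eq:S}), $p_s$ is nondecreasing in $s$ and nonincreasing in each $h(X_i,Y_j)$. To bound the size it is therefore enough to consider $\theta=c$. Indeed, if $\theta<c$, apply $\arctan$ to all observations and move each $Y_j$ to the point $2$, independently, with the probability that makes $\theta=c$. This increases neither $p_s$ nor $P(X=Y)$.
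\item[(d)] Let $Z_1,\dots,Z_k$ be independent nonnegative observations with means at most one, and let $V,V_1,\dots,V_k$ be independent $Gamma(1)$ weights. Then $\pi=P^*[\sum_i(Z_i-1)V_i\leq V]$ satisfies $P(\pi\leq a)\leq a$ for all $a\in[0,1]$. This is the theorem of \citet{VT}; see also \citet[Th.~2.1]{Ming}.
\end{description}

\section{Second-order calibration}\label{sec:second}
Let $h_1(x)=E[h(x,Y)]$, $h_2(y)=E[h(X,y)]$, $g_k=h_k-\theta$ and $\sigma_k^2=E[g_k^2]$ for $k=1,2$. Define
\[
\sigma^2=\sigma_1^2+r\sigma_2^2,\qquad B^2=m\sigma^2,\qquad
\kappa=E[g_1^3]+r^2E[g_2^3],\qquad q=E[g_1(X)g_2(Y)h(X,Y)].
\]
If $U=\sum_{i,j}h(X_i,Y_j)$ is the Mann--Whitney statistic, $B^2$ is the variance of the linear part of $U/n$. To describe its discreteness, let $X',Y'$ be independent copies of $X,Y$, and put $\delta_1=|h_1(X)-h_1(X')|$ and $\delta_2=|h_2(Y)-h_2(Y')|$. When $\sigma>0$ we define a probability measure $\mu$ on $[0,1]$ by
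\[
\int f\,d\mu=\frac{E[\delta_1^2f(\delta_1)]+rE[\delta_2^2f(r\delta_2)]}{2\sigma^2}.
\]

\begin{definition}
The span of a probability measure on $[0,\infty)$ is the largest $d>0$ such that the measure is concentrated on $\{d,2d,3d,\dots\}$. The span is $0$ if there is no such $d$.
\end{definition}

Since we want uniform statements, we consider sequences of problems in which $m,n,F,G,c,\gamma$ and $s$ may all vary. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(1-\gamma)$.

\begin{theorem}\label{th:exp}
Consider a sequence of problems with $\theta=c$, $s$ bounded, $\gamma$ bounded away from $0$ and $1$, and $B\to\infty$. Suppose that $\mu$ converges weakly to a measure of span $d$. Then
\begin{equation}\label{eq:exp}
\limsup\left|\frac{B}{\varphi(z)}\{\gamma-P(p_s<\gamma)\}-\Delta\right|\leq\frac d2,
\qquad\text{where}\quad \Delta=sc(1+r)+\frac{\kappa+4rq}{2\sigma^2}.
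\end{equation}
The same holds for $p_s'$, with $sc$ replaced by $-s(1-c)$.
\end{theorem}

All proofs are given in the Appendix. The convergence of $\mu$ can always be obtained by passing to a subsequence.

Three effects appear in (\ref{eq:exp}). The prior makes the test conservative by $sc(1+r)$. Skewness and the interaction between the samples add a term of either sign. Discreteness can cost up to $d/2$. The next result bounds the last two effects jointly.

\begin{theorem}\label{th:ineq}
For all $F,G$ and $0<r\leq1$ with $\sigma>0$, and for all $t\geq0$,
\begin{equation}\label{eq:ineq}
\frac{\kappa+4rq}{\sigma^2}+2\theta\ \geq\ t\left(1-3\sqrt{\mu([0,t))}\right).
\end{equation}
Consequently, in the setting of Theorem~\ref{th:exp},
\begin{equation}\label{eq:margin}
\Delta-\frac d2\ \geq\ c\,\{s(1+r)-1\}-o(1).
\end{equation}
\end{theorem}

The leading term on the right of (\ref{eq:margin}) does not depend on the populations, and it changes sign at $s=s^*$. The bound is attained.

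\begin{example}\label{ex:bin}
Let $Y=0$, and let $X=-1$ with probability $c$ and $X=1$ otherwise. Then $g_2(Y)=0$, $q=0$, $\sigma^2=c(1-c)$ and $\kappa/\sigma^2=1-2c$. The measure $\mu$ is the point mass at $1$, so $d=1$ and $\Delta-d/2=c\{s(1+r)-1\}$. Spreading the three atoms over short disjoint intervals does not change the values $h(X_i,Y_j)$. The same effect therefore occurs for continuous populations.
\end{example}

\subsection{Indeterminate decisions}
Comparing the expansions for $p_s'$, $p_0$ and $p_s$ gives the following.

\begin{corollary}\label{co:ind}
In the setting of Theorem~\ref{th:exp}, let $s>0$ and $c$ be fixed and let $d=0$. Then
\[
P(\text{indeterminate})=\{1+o(1)\}\,\frac{s(1+r)\varphi(z)}{B},
\qquad P(p_0<\gamma\mid\text{indeterminate})\to c.
\]
\end{corollary}

For $c=1/2$, the Bayesian bootstrap thus rejects in half of the indeterminate cases. If $F=G$ is continuous and $m=n$, then $d=0$ and $B^2=n/6$. Table~\ref{tab} shows that the formula agrees with published simulations at small sample sizes.

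\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$m=n$&$\gamma$&Corollary~\ref{co:ind}&Simulation\\
\hline
10&0.05&0.066&0.068\\
20&0.05&0.047&0.045\\
20&0.10&0.080&0.081\\
20&0.25&0.144&0.142\\
\hline
\end{tabular}
\caption{Probability of an indeterminate decision for $F=G$ and $s=\sqrt2-1$. The last column is from \citet[Tables 1 and 2]{BMRZ}.}\label{tab}
\end{table}

\section{Choice of the prior strength}\label{sec:s}
\subsection{Validity above the threshold}
We can now state the main result.

\begin{theorem}\label{th:main}
For every $\eps\in(0,1/2)$ there is a number $N=N(\eps)$ with the following property. Let $c,\gamma\in[\eps,1-\eps]$, and suppose that
\[
m+n\geq N,\qquad s\geq\frac{\max(m,n)}{m+n}+\eps.
\]
\begin{enumerate}
\item If $\tau\in\{0,1\}$, then $P(p_s<\gamma)\leq\gamma$ for all $F,G$ with $\theta\leq c$.
\item If $\tau=1/2$, the same inequality holds under any one of these further conditions: $s\geq1+\eps$; or $m=n$; or $P(X=Y)\leq1-\eps$.
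\end{enumerate}
\end{theorem}

Theorems~\ref{th:exp} and~\ref{th:ineq} cover the populations for which $B$ is large. But $B$ can stay bounded as the samples grow, and then a normal approximation need not hold. In that case we show that the problem is nearly linear, and that the excess prior strength pays for the error in applying fact (d).

Validity is not obtained at the price of first-order conservativeness: by Theorem~\ref{th:exp}, the rejection probability at $\theta=c$ is $\gamma-O(1/B)$. Theorem~\ref{th:main} also gives a confidence bound. The $\gamma$-quantile of the double sum in (\ref{eq:p}) exceeds $c$ exactly when $p_s<\gamma$. Under the conditions of the theorem, this quantile is thus a lower bound for $\theta$ with coverage at least $1-\gamma$ whenever $\theta\in[\eps,1-\eps]$.

\subsection{Failure below the threshold}
The next two results hold for each of the three values of $\tau$.

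\begin{theorem}\label{th:sharp}
Fix $c,\gamma\in(0,1)$ with $\gamma\neq1/2$. Let $n=n(m)\geq m$ satisfy $m/n\to r_0\in[0,1]$, and let $0\leq s<1/(1+r_0)$. Then
\[
\limsup_{m\to\infty}\sqrt m\,\{\alpha_s(m,n)-\gamma\}\ \geq\ \varphi(z)\sqrt{\frac c{1-c}}\,\{1-s(1+r_0)\}\ >\ 0.
\]
\end{theorem}

Since $\sqrt2-1<1/2\leq s^*$, the value recommended by \citet{BMRZ} is below the threshold for every ratio of sample sizes. For equal samples, $c=1/2$ and $\gamma=0.05$, the excess exhibited here is small, about $0.018/\sqrt m$. For very unequal samples the excess does not vanish.

\begin{theorem}\label{th:iff}
Fix $c,\gamma\in(0,1)$ and $s\geq0$. Then $\limsup_{m+n\to\infty}\alpha_s(m,n)\leq\gamma$ if and only if $s\geq1$. More precisely, let $\lambda_s$ be the $(1-\gamma)$-quantile of $Gamma(s)$, with $\lambda_0=0$. If $s<1$, $m\to\infty$ and $m^2/n\to0$, then
\[
\liminf\alpha_s(m,n)\geq e^{-\lambda_s}>\gamma.
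\]
\end{theorem}

For $s=\sqrt2-1$ and $\gamma=0.05$ we have $\lambda_s\approx1.70$ and $e^{-\lambda_s}\approx0.183$.

\section{Conclusions}
We have replaced the pointwise asymptotic calibration of the IDP rank-sum test by control of its size over the whole nonparametric null hypothesis, and found the least prior strength for which this holds in large samples. The threshold has a simple reading. The gap between the upper and lower posterior means of $\theta$ is about $s(1/m+1/n)$. The condition $s>s^*$ asks that this gap exceed $1/\min(m,n)$, the weight of one observation of the smaller sample. For large samples this supports $s=1$ when the sizes are comparable, and a value slightly above $1$ in general. It remains open whether $\alpha_1(m,n)\leq\gamma$ for all $m$ and $n$. By Theorem~\ref{th:iff}, no smaller strength can have this property.

\section{Appendix}
Limits are taken along the sequence of problems under consideration, and constants do not depend on the position in the sequence. A random variable is $O_L(x)$ if its $L^p$ norm is $O(x)$ for every finite $p$. We use two standard moment bounds.
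\begin{description}
\item[(M1)] If $B\geq1$, a sum of independent, centered, uniformly bounded variables with total variance $O(B^2)$ is $O_L(B)$. This follows from Rosenthal's inequality.
\item[(M2)] Let $I,J$ be disjoint index sets of size at most $2n$, and let $\xi_k$, $k\in I\cup J$, be independent. Call an array $\rho_{ij}=\rho_{ij}(\xi_i,\xi_j)$, $i\in I$, $j\in J$, \emph{degenerate} if $E[\rho_{ij}|\xi_i]=E[\rho_{ij}|\xi_j]=0$ and $\rho_{ij}=O_L(1)$ uniformly. Then $\bar\rho_i=n^{-1}\sum_j\rho_{ij}=O_L(n^{-1/2})$ uniformly, and $\sum_i\bar\rho_i=O_L(1)$. This follows from the Marcinkiewicz--Zygmund inequality, applied first given $\xi_i$ and then given $\xi_J=(\xi_j)_{j\in J}$.
\end{description}

The following lemma will be applied to both the posterior and the sampling distribution. The treatment of the quadratic term by Taylor expansion and conditioning is classical for $U$-statistics \citep[see][]{BGZ}. So is the addition of a uniform variable to remove lattice effects \citep[Ch.~XVI]{Feller}.

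\begin{lemma}\label{le:edge}
With $\xi_k$ and a degenerate array $\rho_{ij}$ as in (M2), let $a_k=a_k(\xi_k)$ be centered, and put
\[
T=\sum_ka_k+R,\quad R=\frac1n\sum_{i,j}\rho_{ij},\quad D^2=\sum_kE[a_k^2],\quad
\Lambda=\sum_kE[a_k^3]+\frac6n\sum_{i,j}E[a_ia_j\rho_{ij}].
\]
Suppose that $D\to\infty$ and $\sum_kE|a_k|^p=O(D^2)$ for $p=3,4$. With $a_k'$ an independent copy of $a_k$, define $\nu$ by
\[
\int f\,d\nu=\frac1{2D^2}\sum_kE[(a_k-a_k')^2f(|a_k-a_k'|)].
\]
Suppose that $\nu$ converges weakly to a probability measure $\nu_\infty$ of span $d$. Let $\omega$ be uniform on $[-1/2,1/2]$ and independent of $T$. Then $\Lambda=O(D^2)$ and, uniformly for bounded $x$ and $y$,
\begin{equation}\label{eq:CF}
P\Big[T+d\omega\leq Dx+\frac{\Lambda}{6D^2}(x^2-1)+y\Big]=\Phi(x)+\frac{\varphi(x)}D\{y+o(1)\}.
\end{equation}
\end{lemma}

\noindent{\it Proof of Lemma~\ref{le:edge}:}
By independence and the Cauchy--Schwarz inequality, for $p,p'\in\{1,2\}$,
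\begin{equation}\label{eq:cs}
\frac1n\sum_{i,j}E|a_i^pa_j^{p'}\rho_{ij}|\leq\frac Cn\sum_i\|a_i^p\|_2\sum_j\|a_j^{p'}\|_2=O(D^2).
\end{equation}
In particular $\Lambda=O(D^2)$. Let $\phi(t)=E[e^{\ii tT}]$ and $\phi_k(t)=E[e^{\ii ta_k}]$.

\emph{Small frequencies.} Let $t=u/D$ with $|u|\leq D^{1/10}$. Since $\sum_k(E[a_k^2])^2=O(D^2)$, we have $\phi_k(t)=1+O(u^2/D)$ uniformly in $k$. Expanding the logarithms gives
\[
\prod_k\phi_k(t)=e^{-u^2/2}\Big\{1+\frac{(\ii u)^3}{6D^3}\sum_kE[a_k^3]+O\Big(\frac{u^4+u^6}{D^2}\Big)\Big\}.
\]
With any two factors omitted, the product is $e^{-u^2/2}\{1+O((u^2+|u|^3)/D)\}$. By degeneracy,
\[
E\big[Re^{\ii t\sum_ka_k}\big]=\frac1n\sum_{i,j}E\big[\rho_{ij}(e^{\ii ta_i}-1)(e^{\ii ta_j}-1)\big]\prod_{k\neq i,j}\phi_k(t).
\]
Here $(e^{\ii ta_i}-1)(e^{\ii ta_j}-1)=-t^2a_ia_j+O(|t|^3(a_i^2|a_j|+|a_i|a_j^2))$. Using (\ref{eq:cs}), the expansion $e^{\ii tR}=1+\ii tR+O(t^2R^2)$ and $E[R^2]=O(1)$, we obtain
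\begin{equation}\label{eq:small}
\phi(u/D)=e^{-u^2/2}\Big\{1+\frac{(\ii u)^3\Lambda}{6D^3}\Big\}+O(u^2/D^2).
\end{equation}
The characteristic function of $d\omega$ is $1+O(u^2/D^2)$, so (\ref{eq:small}) also holds for $T+d\omega$.

\emph{A bound for all bounded frequencies.} Put
\[
\Psi(t)=\sum_kE[1-\cos t(a_k-a_k')]=2D^2\int\frac{1-\cos t\delta}{\delta^2}\,d\nu(\delta),
\]
where the integrand is $t^2/2$ at $\delta=0$. Split the sum as $\Psi=\Psi_I+\Psi_J$. Given $\xi_J$, the variable $T$ is a constant plus the independent terms $a_i+\bar\rho_i$. Apply $|w|\leq\exp\{-(1-|w|^2)/2\}$ to their characteristic functions, and use $1-\cos(x+y)\geq(1-\cos x)/2-y^2/2$. This gives
\[
|E[e^{\ii tT}|\xi_J]|\leq\exp\{-\Psi_I(t)/4+t^2\Sigma/2\},\qquad \Sigma=\sum_iE[\bar\rho_i^2|\xi_J]=O_L(1).
\]
Fix $M>0$. For $|t|\leq M$ it follows that $|\phi(t)|\leq e^{-\Psi_I(t)/8}+P(\Sigma>\Psi_I(t)/(4M^2))$. The same argument applies with $I$ and $J$ exchanged. By Markov's inequality,
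\begin{equation}\label{eq:large}
|\phi(t)|\leq C_M\{1+\Psi(t)\}^{-10},\qquad |t|\leq M.
\end{equation}

\emph{Smoothing.} The function $\Psi''/D^2=2\int\cos(t\delta)\,d\nu$ converges locally uniformly, and hence so does $\Psi/D^2$, to a limit $\psi$. For $t\neq0$, we have $\psi(t)=0$ exactly when $\nu_\infty$ is concentrated on the positive multiples of $2\pi/|t|$. So the zeros of $\psi$ are $\{0\}$ if $d=0$, and $(2\pi/d)\mathbb Z$ otherwise. At each zero $t_0$ we have $\psi''(t_0)=2$. On a small fixed interval around $t_0$, therefore, eventually $\Psi''\geq D^2$ and
\[
\Psi(t)\geq D^2(t-t_*)^2/2,
\]
where $t_*$ minimizes $\Psi$ on that interval. Moreover $t_*\to t_0$, and $t_*=0$ if $t_0=0$.

Apply Esseen's smoothing inequality \citep[Sec.~XVI.3]{Feller}, with cut-off $|u|\leq MD$, to the distribution function of $(T+d\omega)/D$ and to
\[
\Phi(x)-\frac{\Lambda}{6D^3}(x^2-1)\varphi(x).
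\]
By (\ref{eq:small}), the range $|u|\leq D^{1/10}$ contributes $O(D^{-9/5})$. Outside this range the transform of the approximating function is negligible, and we use (\ref{eq:large}). The rest of the interval around $t=0$ contributes $O(D^{-2})$. The set outside the intervals around the zeros contributes $O(D^{-20})$. At a zero $t_0\neq0$ the characteristic function of $d\omega$ vanishes, so the interval around $t_0$ contributes at most
\[
C\int\frac{|t-t_*|+|t_*-t_0|}{\{1+D^2(t-t_*)^2/2\}^{10}}\,dt=o(1/D).
\]
The uniform distance between the two functions is thus at most $C/(MD)+o(1/D)$, with $C$ independent of $M$. Since $M$ is arbitrary, it is $o(1/D)$. A Taylor expansion now gives (\ref{eq:CF}).\hfill$\square$

\medskip\noindent{\it Proof of Theorem~\ref{th:exp}:}
Note that $|\kappa|\leq\sigma^2$ and $r|q|\leq r\sigma_1\sigma_2\leq\sigma^2$, so $\Delta$ is bounded.

\emph{Step 1: the posterior coefficients.} Let $e_0=s$ and $e_k=1$ for $k\geq1$, and put
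\[
u_i=\frac1n\sum_{j=0}^ne_jA_{ij},\qquad v_j=\frac1n\sum_{i=0}^me_iA_{ij}.
\]
These coefficients are bounded by $1+s$. From (\ref{eq:S}),
\begin{align}
E^*[S]&=U/n-mc-sc(1+r)+O(1/n),\label{eq:mean}\\
S-E^*[S]&=\sum_iu_i(V_i-e_i)+\sum_jv_j(W_j-e_j)+\frac1n\sum_{i,j}A_{ij}(V_i-e_i)(W_j-e_j).\label{eq:post}
\end{align}
Given the data, (\ref{eq:post}) has the form required in Lemma~\ref{le:edge}, with parameters
\[
\hat D^2=\sum_ie_iu_i^2+\sum_je_jv_j^2,\qquad
\hat\Lambda=2\sum_ie_iu_i^3+2\sum_je_jv_j^3+\frac6n\sum_{i,j}e_ie_ju_iv_jA_{ij}.
\]
Setting $s=0$ changes both quantities by $O(1)$, so we do this while estimating them. For $i,j\geq1$ let $u_i^\circ=g_1(X_i)$ and $v_j^\circ=rg_2(Y_j)$. Then
\[
u_i-u_i^\circ=\frac1n\sum_{j=1}^n\{h(X_i,Y_j)-h_1(X_i)\},\qquad
v_j-v_j^\circ=\frac1n\sum_{i=1}^m\{h(X_i,Y_j)-h_2(Y_j)\}.
\]
Each difference is $O_L(n^{-1/2})$. In Euclidean norm, therefore, $|u-u^\circ|+|v-v^\circ|=O_L(1)$, while $|u^\circ|+|v^\circ|=O_L(B)$ by (M1).

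Define $k_1(x)=E[g_2(Y)h(x,Y)]-\sigma_2^2$ and $k_2(y)=E[g_1(X)h(X,y)]-\sigma_1^2$. The Hoeffding decomposition and (M2) give
\[
\sum_iu_i^\circ(u_i-u_i^\circ)=r\sum_jk_2(Y_j)+O_L(1),\qquad
\sum_jv_j^\circ(v_j-v_j^\circ)=r\sum_ik_1(X_i)+O_L(1).
\]
Hence $\hat D^2=B^2+Q+O_L(1)$, where
\[
Q=\sum_i\chi_1(X_i)+\sum_j\chi_2(Y_j),\qquad \chi_1=g_1^2-\sigma_1^2+2rk_1,\qquad \chi_2=r^2(g_2^2-\sigma_2^2)+2rk_2.
\]
Because $h$ is monotone in each argument,
\begin{equation}\label{eq:mono}
E|h(x,Y)-h(x',Y)|=|g_1(x)-g_1(x')|,\qquad E|h(X,y)-h(X,y')|=|g_2(y)-g_2(y')|.
\end{equation}
It follows that
\begin{equation}\label{eq:lip}
|\chi_1(x)-\chi_1(x')|\leq4|g_1(x)-g_1(x')|,\qquad|\chi_2(y)-\chi_2(y')|\leq4r|g_2(y)-g_2(y')|.
\end{equation}
So $Q$ is centered with variance at most $16B^2$, and $Q=O_L(B)$. Since $|\hat D-B|\leq|\hat D^2-B^2|/B=O_L(1)$, we get
\begin{equation}\label{eq:Dhat}
\hat D=B+\frac{\hat D^2-B^2}{2B}-\frac{(\hat D-B)^2}{2B}=B+\frac Q{2B}+O_L(1/B).
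\end{equation}

The matrix $(A_{ij}/n)_{i,j\geq1}$ has operator norm at most $1$. Replacing $u,v$ by $u^\circ,v^\circ$ thus changes $\hat\Lambda$ by $O_L(B)$. After this replacement its mean is $m(2\kappa+6rq)$. The linear terms of its Hoeffding decomposition are, before centering, bounded by constant multiples of $|u_i^\circ|$ and $|v_j^\circ|$. By (M1) and (M2),
\begin{equation}\label{eq:Lhat}
\hat\Lambda=m(2\kappa+6rq)+O_L(B).
\end{equation}

\emph{Step 2: the rejection region.} Let $\Omega$ be the event that $|Q|\leq B^{5/4}$ and that the remainders in (\ref{eq:Dhat}) and (\ref{eq:Lhat}) are at most $B^{-1/4}$ and $B^{7/4}$ in absolute value. By Markov's inequality, $P(\Omega^c)=o(1/B)$.

Take any sequence of data sets in $\Omega$. Then $\hat D/B\to1$, and (\ref{eq:post}) satisfies the moment conditions of Lemma~\ref{le:edge}. The absolute difference of two independent $Gamma(1)$ variables is again $Gamma(1)$. So, up to an error $O(B^{-2})$ in total variation, $\nu$ is the law of a $Gamma(3)$ variable times an independent factor in $[0,1+s]$. These laws are tight. Their limit points have the same form, hence no atom in $(0,\infty)$, hence span $0$. Arguing along subsequences, (\ref{eq:CF}) holds for (\ref{eq:post}) with $d=0$, uniformly on $\Omega$.

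Define
\[
T=\frac Un-mc-\frac{zQ}{2B},\qquad x_*=zB+sc(1+r)-\frac{2\kappa+6rq}{6\sigma^2}(z^2-1).
\]
By (\ref{eq:mean}), (\ref{eq:Dhat}) and (\ref{eq:Lhat}), on $\Omega$ the probability $p_s=P^*(S\leq0)$ equals the left side of (\ref{eq:CF}) for (\ref{eq:post}), with $x=-z$ and $y=x_*-T+o(1)$. That side is nondecreasing in $y$. Thus, for each fixed $\eta>0$, eventually on $\Omega$,
\begin{equation}\label{eq:region}
T\geq x_*+\eta\ \Longrightarrow\ p_s<\gamma,\qquad\qquad T\leq x_*-\eta\ \Longrightarrow\ p_s>\gamma.
\end{equation}

\emph{Step 3: the sampling distribution.} The statistic $T$ has the form required in Lemma~\ref{le:edge}, with
\[
a_i=\Big(g_1-\frac{z\chi_1}{2B}\Big)(X_i),\qquad a_j=\Big(rg_2-\frac{z\chi_2}{2B}\Big)(Y_j),\qquad
\rho_{ij}=h(X_i,Y_j)-c-g_1(X_i)-g_2(Y_j).
\]
These terms are bounded. By (\ref{eq:lip}), the corrections $\chi_1,\chi_2$ multiply each difference $a_k-a_k'$ by $1+O(1/B)$, uniformly. Hence $\nu$ has the same limit as $\mu$. Next,
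\[
mE[g_1\chi_1]+nrE[g_2\chi_2]=m(\kappa+4rq).
\]
Together with (\ref{eq:lip}) and the Cauchy--Schwarz inequality, this yields
\[
D=B-z\,\frac{\kappa+4rq}{2\sigma^2}+o(1),\qquad \Lambda=m(\kappa+6rq)+O(B).
\]
Therefore
\[
x_*-\Big\{zD+\frac\Lambda{6D^2}(z^2-1)\Big\}
=sc(1+r)+z^2\frac{\kappa+4rq}{2\sigma^2}-(z^2-1)\frac{3\kappa+12rq}{6\sigma^2}+o(1)=\Delta+o(1).
\]
By Lemma~\ref{le:edge}, uniformly for bounded $y$,
\begin{equation}\label{eq:tail}
P(T+d\omega>x_*+y)=\gamma-\frac{\varphi(z)}B\{\Delta+y+o(1)\}.
\end{equation}
Since $|d\omega|\leq d/2$, (\ref{eq:region}) shows that $P(p_s<\gamma)$ lies, up to $o(1/B)$, between the values of (\ref{eq:tail}) at $y=\pm(d/2+\eta)$. Letting $\eta\downarrow0$ proves (\ref{eq:exp}). For $p_s'$, the only change is that $sc$ becomes $-s(1-c)$ in (\ref{eq:mean}) and in $x_*$.\hfill$\square$

\medskip\noindent{\it Proof of Theorem~\ref{th:ineq}:}
Write $H_x=h(x,Y)$. For $x<x'$ we have $H_x-H_{x'}\geq0$, with mean $\delta=h_1(x)-h_1(x')$. We first show that
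\begin{equation}\label{eq:cov}
\Cov(H_x-H_{x'},H_{x''})\geq-\delta h_1(x')\qquad\text{if }x''\notin(x,x').
\end{equation}
If $x''\geq x'$, the covariance is at least $-\delta h_1(x'')\geq-\delta h_1(x')$. If $x''=x$, it is the variance of $H_x-H_{x'}$ plus the covariance for $x''=x'$. If $x''<x$, then $H_{x''}=1$ wherever $H_x>H_{x'}$, and the covariance is nonnegative. This proves (\ref{eq:cov}).

For $x<x''<x'$, put $\delta'=h_1(x)-h_1(x'')$ and $\delta''=h_1(x'')-h_1(x')$. Applying (\ref{eq:cov}) to the pairs $(x,x'')$ and $(x'',x')$ and adding gives
\begin{equation}\label{eq:cov2}
\Cov(H_x-H_{x'},H_{x''})\geq-\delta h_1(x')-\delta'\delta''.
\end{equation}
Set $(\delta',\delta'')=(\delta,0)$ when $x''\notin(x,x')$. Then (\ref{eq:cov2}) and $\delta=\delta'+\delta''$ hold for all $x''$.

Now evaluate these quantities at independent $X,X',X''\sim F$. For bounded $f$,
\[
\Cov(h_1(X),f(X))=E[\delta\{f(X)-f(X')\};X<X'].
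\]
Taking $f=h_1$ gives $\sigma_1^2=E[\delta^2;X<X']$. Put $J_k=E[g_k^3]+2\theta\sigma_k^2$. Taking $f=h_1^2$ gives
\[
J_1=E[\delta^3+2\delta^2h_1(X');X<X'].
\]
Finally take $f(x)=\Cov(H_x,h_2(Y))=\int\Cov(H_x,H_{x''})\,dF(x'')$, for which the left side is $q$. By (\ref{eq:cov2}),
\begin{equation}\label{eq:J}
J_1+2q\geq E[\delta(\delta^2-2\delta'\delta'');X<X']=E[\delta(\delta'^2+\delta''^2);X<X'].
\end{equation}
The same $f$ satisfies $f(x)-f(x')\geq-\delta\theta$, so also $q\geq-\theta\sigma_1^2$.

Let $\ell_k(t)=E[\delta_k^2I(\delta_k<t)]/2$. In (\ref{eq:J}) use $y^2\geq ty-tyI(y<t)$ for $y=\delta',\delta''$. The variable
\[
\{\delta'I(\delta'<t)+\delta''I(\delta''<t)\}I(X<X')
\]
is at most the sum of the truncated increments of $h_1$ over the three ordered pairs $X<X'$, $X<X''$ and $X''<X'$. Each of them has $L^2$ norm $\sqrt{\ell_1(t)}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:J2}
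J_1+2q\geq t\sigma_1^2-3t\sigma_1\sqrt{\ell_1(t)}.
\end{equation}
Since $J_1\geq E[\delta^3;X<X']\geq t\sigma_1^2-t\ell_1(t)$ and $\ell_1(t)\leq\sigma_1^2$, the same lower bound holds for $J_1$. It therefore holds for the convex combination $J_1+2rq$.

The reflection in fact (a) exchanges the indices $1$ and $2$ and preserves $q$. So $q\geq-\theta\sigma_2^2$, and (\ref{eq:J2}) with $t/r$ in place of $t$ gives
\[
r^2(J_2+2q)\geq tr\sigma_2^2-3tr\sigma_2\sqrt{\ell_2(t/r)}.
\]
Combining these bounds,
\begin{align*}
\kappa+4rq+2\theta\sigma^2&=(J_1+2rq)+r^2(J_2+2q)+2r(1-r)(q+\theta\sigma_2^2)\\
&\geq t\sigma^2-3t\sigma\sqrt{\ell_1(t)+r\ell_2(t/r)}.
\end{align*}
As $\ell_1(t)+r\ell_2(t/r)=\sigma^2\mu([0,t))$, this is (\ref{eq:ineq}). If $d=0$, then (\ref{eq:margin}) follows by taking $t=0$. If $d>0$, weak convergence gives $\mu([0,t))\to0$ for every $t<d$, and we let $t\uparrow d$.\hfill$\square$

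\medskip\noindent{\it Proof of Corollary~\ref{co:ind}:}
The events $\{p_s<\gamma\}\subset\{p_0<\gamma\}\subset\{p_s'<\gamma\}$ are nested. By Theorem~\ref{th:exp}, the two successive differences have probabilities
\[
\frac{\varphi(z)}B\{sc(1+r)+o(1)\}\qquad\text{and}\qquad\frac{\varphi(z)}B\{s(1-c)(1+r)+o(1)\}.
\]
Their union is the event of an indeterminate decision.\hfill$\square$

\medskip
The next lemma treats the populations not covered by Theorem~\ref{th:exp}.

\begin{lemma}\label{le:bdd}
Consider a sequence of problems with $n\to\infty$, $\theta=c$, $c,\gamma\in[\eps,1-\eps]$, and $s$ and $B$ bounded. Then $rE|h(X,Y)-c|\to0$. Suppose also that, for a fixed $\zeta\geq0$, each problem has either $s\geq1+\zeta$, or $m=n$ and $2s\geq1+\zeta$. Then
\[
\limsup\{P(p_s<\gamma)-\gamma\}\leq0,
\]
and the inequality is strict if $\zeta>0$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{le:bdd}:}
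By Jensen's inequality and (\ref{eq:mono}),
\[
E|h(X,Y)-c|\leq E|h(X,Y)-h(X',Y')|\leq\sqrt2(\sigma_1+\sigma_2).
\]
Since $nr^2(\sigma_1^2+\sigma_2^2)\leq B^2$, the first claim follows. Let $\rho_{ij}$ be as in Step~3 above. As $\sigma_1^2+\sigma_2^2+E[\rho_{11}^2]=E[(h-c)^2]\leq E|h-c|$, the numbers $r\sigma_1^2$, $r\sigma_2^2$ and $rE[\rho_{11}^2]$ all tend to $0$.

Let $\bar V$ and $\bar W$ be the averages of $V_1,\dots,V_m$ and $W_1,\dots,W_n$. Put $L_1=\sum_{i\geq1}V_ig_1(X_i)$ and $L_2=r\sum_{j\geq1}W_jg_2(Y_j)$. Then
\[
S=\bar WL_1+\bar VL_2+\frac1n\sum_{i,j\geq1}V_iW_j\rho_{ij}-c\Big(V_0\bar W+rW_0\bar V+\frac{V_0W_0}n\Big).
\]
Under the joint law of data and weights, $(\bar W-1)L_1$, $(\bar V-1)L_2$ and the third term have second moments $2r\sigma_1^2$, $2r\sigma_2^2$ and $4rE[\rho_{11}^2]$. Also $\bar W-1$ and $r(\bar V-1)$ have variance at most $1/n$. Thus
\[
S=L_1+L_2-c(V_0+rW_0)+o_P(1).
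\]

By assumption, $V_0+rW_0$ is at least a gamma variable of shape $1+\zeta$ or more. Splitting that variable on an enlarged probability space, we have $V_0+rW_0\geq V+Z$. Here $V\sim Gamma(1)$ and $Z\sim Gamma(\zeta)$ are independent of each other, of the data and of $L_1,L_2$. Let $H$ be the distribution function of $L_1+L_2-cV$ given the data. It is Lipschitz with constant $1/c$. The conditional probability that the $o_P(1)$ term exceeds a fixed positive number tends to zero in probability. Hence
\begin{equation}\label{eq:H}
p_s\geq E^*[H(cZ)]-o_P(1).
\end{equation}
The variables $1+g_1(X_i)/c$ and $1+rg_2(Y_j)/c$ are independent, nonnegative and of mean one. By fact (d), $P(H(0)\leq a)\leq a$ for all $a\in[0,1]$. Since $Z\geq0$, this proves the weak inequality.

Now let $\zeta>0$ and fix $M\geq1$. Outside an event of probability at most $B^2/M^2$,
\[
\sum_ig_1(X_i)^2+r^2\sum_jg_2(Y_j)^2\leq M^2.
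\]
For such data, $H$ has variance at most $2M^2$. Its density is log-concave, being a convolution of scaled and possibly reflected exponential densities. A distribution function $H$ with log-concave density and variance $v$ satisfies $H'\geq\min(H,1-H)/\sqrt{3v}$ almost everywhere \citep[Prop.~4.1]{Bobkov}. So $\log\{H/(1-H)\}$ has derivative at least $1/(3M)$ where $0<H<1$. Consequently there is $b=b(\eps)>0$ such that, for $0<\eta\leq\eps/2$,
\[
H(0)>\gamma-\eta\quad\Longrightarrow\quad H(c)\geq\gamma-\eta+\frac bM
\quad\text{and}\quad E^*[H(cZ)]\geq\gamma-\eta+\frac{bP(Z\geq1)}M.
\]
Take $\eta=bP(Z\geq1)/(2M)$, with $M$ large enough that $\eta\leq\eps/2$. The last bound is then $\gamma+\eta$. By (\ref{eq:H}) and $P(H(0)\leq\gamma-\eta)\leq\gamma-\eta$,
\[
\limsup\{P(p_s<\gamma)-\gamma\}\leq-\frac{bP(Z\geq1)}{2M}+\frac{\sup B^2}{M^2}.
\]
This is negative for large $M$.\hfill$\square$

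\medskip\noindent{\it Proof of Theorem~\ref{th:main}:}
Suppose that no such $N$ exists. Then there is a sequence of problems satisfying the assumptions, with $m\leq n$, $n\to\infty$ and $P(p_s<\gamma)>\gamma$. By fact (c) we may assume $\theta=c$ and replace $s$ by $\min(s,1+\eps)$; both changes preserve the assumptions. Pass to a subsequence on which $\tau$ is constant and, if $\tau=1/2$, the same further condition holds throughout. We may also assume that either $B$ is bounded, or $B\to\infty$ and $\mu$ converges weakly.

Suppose that $B\to\infty$. Since $c\{s(1+r)-1\}\geq\eps^2$, Theorems~\ref{th:exp} and~\ref{th:ineq} give
\[
P(p_s<\gamma)\leq\gamma-\frac{\varphi(z)}B\{\eps^2-o(1)\},
\]
which is a contradiction.

Suppose that $B$ is bounded. If $s\geq1+\eps$ throughout, or $m=n$ throughout, Lemma~\ref{le:bdd} applies with $\zeta=\eps$. In the remaining cases $\tau\in\{0,1\}$ or $P(X=Y)\leq1-\eps$, and so $E|h(X,Y)-c|\geq\eps^2$. The first claim of Lemma~\ref{le:bdd} then forces $r\to0$. Hence eventually $s\geq1+\eps/2$, and the lemma applies with $\zeta=\eps/2$. In every case $P(p_s<\gamma)<\gamma$ eventually, again a contradiction.\hfill$\square$

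\medskip\noindent{\it Proof of Theorem~\ref{th:sharp}:}
Use the populations of Example~\ref{ex:bin} and the notation of the proof of Theorem~\ref{th:exp}. Here $\chi_1=(1-2c)g_1$ and $\chi_2=0$ almost surely. Thus
\[
T=(K-mc)\Big\{1-\frac{z(1-2c)}{2B}\Big\},\qquad K\sim Binomial(m,c),
\]
and consecutive values of $T$ are $1+o(1)$ apart. The real solution $K$ of $T=x_*$ is $mc+z\sqrt{mc(1-c)}+C+o(1)$ for a constant $C$.

Modulo $1$, this sequence visits every interval infinitely often. To see this, choose an integer $l\geq1$ such that $lc$ differs from an integer by an arbitrarily small number $\beta$. Along $m=lk$, the number $mc+z\sqrt{mc(1-c)}$ is congruent to $\beta k+z\sqrt{lkc(1-c)}$. Because $z\neq0$, the latter diverges, and its increments tend to $\beta$.

So, for each $\eta>0$ and infinitely many $m$, some possible value $x$ of $T$ lies in $[x_*+\eta,x_*+2\eta]$. For large such $m$, the event $T+\omega>x-1/2+\eta$ implies $T\geq x$. By (\ref{eq:region}) and (\ref{eq:tail}),
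\[
P(p_s<\gamma)\geq\gamma-\frac{\varphi(z)}B\Big\{\Delta-\frac12+3\eta+o(1)\Big\}.
\]
Substitute $\Delta-1/2=c\{s(1+r)-1\}$ and $B^2=mc(1-c)$, and let $\eta\downarrow0$.\hfill$\square$

\medskip\noindent{\it Proof of Theorem~\ref{th:iff}:}
Let $s\geq1$, and take any sequence of problems with $n\to\infty$ and $\theta=c$. Along a subsequence with $B\to\infty$ and $\mu$ convergent, $P(p_s<\gamma)\to\gamma$ by Theorem~\ref{th:exp}. Along a subsequence with $B$ bounded, Lemma~\ref{le:bdd} applies with $\zeta=0$. Hence $\limsup\alpha_s(m,n)\leq\gamma$.

Now let $s<1$, $m\to\infty$ and $m^2/n\to0$, and fix $\lambda>\lambda_s$. Let $X=2$ with probability $\lambda/m$ and $X=0$ otherwise. Let $Y=1$ with probability $c/(1-\lambda/m)$ and $Y=-1$ otherwise. Then $\theta=c$. With probability tending to $e^{-\lambda}$, all $X_i$ equal $0$. On this event the double sum in (\ref{eq:p}) is $(1-w_{10})\Pi$, where $\Pi=\sum_{j\geq1}w_{2j}I(Y_j=1)$.

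Under the joint law of data and weights, $\Pi=c/(1-\lambda/m)+O_P(n^{-1/2})$. So $m(\Pi-c)\to c\lambda$ in probability. Also $mw_{10}$ is independent of the data and converges in law to $V_0\sim Gamma(s)$. On the event above, therefore, $p_s\to P(V_0\geq\lambda)<\gamma$ in probability. It follows that $\liminf\alpha_s(m,n)\geq e^{-\lambda}$. Let $\lambda\downarrow\lambda_s$, and note that $\lambda_s<\lambda_1=-\log\gamma$.\hfill$\square$

\end{document}
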